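# Local convexity, weak poles and variational inequalities on symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a closed, connected, locally convex set with nonempty interior in a simply connected Riemannian symmetric space is the product of some of the compact irreducible factors with a set whose interior is strongly convex and consists of weak poles. No bound on the size of the set is needed. An immersed version of this result extends Hadamard's ovaloid theorem to all simply connected symmetric spaces of dimension at least three, and the convexity theorem of do Carmo and Warner to the irreducible ones among them. We also determine the compact sets of the above kind on which every continuous variational inequality is solvable.

*MSC:* 53C35; 53C42; 52A55; 49J40

*Keywords:* Symmetric space; Locally convex set; Weak pole; Convex hypersurface; Variational inequality

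## 1. Introduction

Many manifolds used in optimization, among them spheres, Grassmannians and compact matrix groups, are symmetric spaces of nonnegative curvature [1]. Németh's theory of variational inequalities on Hadamard manifolds [2] does not apply to them. Li, Li, Liou and Yao [3] removed the curvature hypothesis by placing a hypothesis on the constraint set. Their existence theorem concerns compact locally convex sets with an interior *weak pole*, that is, a point joined to each point of the set by a unique minimal geodesic, which stays in the set. Set-valued fields and the convexity of solution sets were then studied in [4]. Local convexity can be checked point by point, whereas a weak pole is a global condition involving the cut locus. It is therefore natural to ask when the first property implies the second.

In Euclidean space, a closed connected locally convex set is convex, by the theorem of Tietze and Nakajima [5,6]. Riemannian versions involve assumptions on cut points [7,8]. The versions for CAT($\kappa$) spaces with $\kappa>0$ assume intrinsic diameter at most $\pi/\sqrt\kappa$ [9,10], a restriction removed in [10] for subsets of dimension at least two in spherical buildings. Convex sets in compact symmetric spaces of rank one are also studied in [11]. In higher rank, locally convex sets can be far larger than $\pi/\sqrt\kappa$ (Example 3.1).

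The corresponding question for hypersurfaces goes back to Hadamard [12], who showed that a closed surface of positive curvature immersed in $\mathbb R^3$ bounds a convex body. This was extended to $\mathbb R^n$ and nonnegative curvature by Sacksteder [13], to spheres and hyperbolic spaces by do Carmo and Warner [14], and to Hadamard manifolds by Alexander [15]. In a manifold of nonnegative curvature, the theorem of Gromov and Eschenburg [16] provides only an *immersed* disc, and embeddedness can fail even if the manifold is simply connected [17, Remark 2.6]. Embeddedness has been proved in certain products with a line, where the other factor is strictly $1/4$-pinched or Hadamard [17,18].

This paper treats both questions in simply connected symmetric spaces of any rank and type. In Section 3 we show that a closed connected locally convex set with nonempty interior is the product of some of the compact irreducible factors with a set all of whose interior points are weak poles. In Section 4 we show that, in dimension at least three, a closed connected immersed hypersurface with definite second fundamental form is embedded and bounds a strongly convex body. If the space is irreducible, pointwise semidefiniteness already implies that the hypersurface is embedded and bounds a body with strongly convex interior. Section 5 contains the consequences for variational inequalities.

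The proof of the first result uses two classical facts. Conjugate points in a compact symmetric space are produced by Killing fields (Bott and Samelson [19]), and in the simply connected case cut points are conjugate points (Crittenden [20]). We show that a conjugate pair in the interior of a locally convex set forces a closed geodesic to lie there, and that a closed geodesic forces the set to contain a whole factor.

## 2. Preliminaries

We refer to [21,22] for background. Manifolds and immersions are smooth. Geodesics are parametrized affinely on $[0,1]$ unless otherwise stated. A *closed geodesic* is a nonconstant geodesic $c$ with $\dot c(0)=\dot c(1)$. Items (a)–(d) below follow [3].

**Definition 2.1.** Let $A$ be a nonempty subset of a Riemannian manifold.

- (a) $A$ is *weakly convex* if any two of its points are joined by a minimal geodesic contained in $A$.
- (b) $A$ is *strongly convex* if any two of its points are joined by exactly one minimal geodesic of the manifold, and this geodesic is contained in $A$.
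- (c) $A$ is *locally convex* if each of its points is the centre of a ball whose intersection with $A$ is strongly convex.
- (d) A point $o\in A$ is a *weak pole* of $A$ if the condition in (b) holds for all pairs $(o,x)$ with $x\in A$.
- (e) $A$ is a *locally convex body* if it is closed, connected and locally convex, and has nonempty interior.

Let $A$ be closed, connected and locally convex. By [23, Section 1], $A$ is a topological manifold with possibly empty boundary, and its manifold interior $\operatorname{int}A$ is a totally geodesic submanifold. Moreover, a short geodesic from a point of $\operatorname{int}A$ to a point of $A$ lies in $\operatorname{int}A$, except perhaps for its endpoint. For a body, $\operatorname{int}A$ is the usual interior. We write $d_A$ for the length metric of $A$.

**Lemma 2.1.** *Let $A$ be a closed connected locally convex subset of a Riemannian manifold $N$. Suppose that $N$ is complete or that $A$ is compact.*

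- (i) *Any two points of $A$ are joined by a geodesic in $A$ realizing $d_A$.*
- (ii) *If a geodesic $\gamma$ in $A$ meets $\operatorname{int}A$, then $\gamma((0,1))\subset\operatorname{int}A$.*
- (iii) *A sequence of geodesics in $A$ with bounded lengths and convergent initial points has a subsequence converging to a geodesic in $A$.*

**Proof.** The length space $(A,d_A)$ is complete and locally compact, and $d_A$ agrees locally with the distance of $N$. So (i) and (iii) follow from the Hopf–Rinow and Arzelà–Ascoli theorems.

For (ii), the set of $t\in(0,1)$ with $\gamma(t)\in\operatorname{int}A$ is open and nonempty. If $t_*\in(0,1)$ is a limit of such parameters, choose one of them close to $t_*$ and a second parameter just on the other side of $t_*$. The property of short geodesics recalled above gives $\gamma(t_*)\in\operatorname{int}A$. □

The next definition lets us treat embedded and immersed sets together.

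**Definition 2.2.** A *convex domain over* $M$ is a connected Riemannian manifold $U$ without boundary, with $\dim U=\dim M$, together with a local isometry $\varphi:U\to M$, such that:

- (C1) any two points of $U$ are joined by a geodesic of $U$;
- (C2) if geodesics $\gamma_j$ of $U$ have bounded lengths, $\gamma_j(0)\to p\in U$ and $\gamma_j(1)\to q\in U$, then a subsequence converges in $C^1$ to a geodesic of $U$ from $p$ to $q$.

If $A\subset N$ is a body as in Lemma 2.1 and $\varphi:N\to M$ is a local isometry, then $(\operatorname{int}A,\varphi)$ is a convex domain over $M$.

**Standing assumption.** From now on
$$M=K\times H,\qquad K=K_1\times\dots\times K_m, \tag{2.1}$$
where the $K_i$ are compact, simply connected, irreducible symmetric spaces and $H$ is a Hadamard manifold. Either $K$ or $H$ may be a point. Every simply connected symmetric space has this form, but $H$ need not be symmetric. For $I\subset\{1,\dots,m\}$ we put
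$$K_I=\prod_{i\in I}K_i,\qquad M^I=\prod_{i\notin I}K_i\times H,$$
so that $M=K_I\times M^I$.

Let $G_i$ be the identity component of the isometry group of $K_i$. The group $G=\prod G_i$ acts on $M$, trivially on $H$. Fix $k\in K$ and let $L\subset G$ be its stabilizer. We use the following standard facts [21].

- (S1) $L$ is connected. The tangent spaces of the $K_i$ are irreducible and pairwise inequivalent $L$-modules. Hence the $L$-invariant subspaces of $T_kK$ are the tangent spaces of the $K_I$.
- (S2) Conjugation by the symmetry at $k$ is an involution $\theta$ of $G$, with eigenspace decomposition $\mathfrak g=\mathfrak l\oplus\mathfrak p$ and $\mathfrak p\cong T_kK$. Killing fields in $\mathfrak p$ have zero covariant derivative at $k$. For $v\in\mathfrak p$, the curve $\exp(tv)k$ is a geodesic, and $\exp(tv)$ induces parallel transport along it. The Jacobi operator $R_v=R(\cdot,v)v=-(\operatorname{ad}v)^2|_{\mathfrak p}$ is nonnegative and parallel along this geodesic.

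Crittenden's theorem [20] states that, along every geodesic of a compact simply connected symmetric space, the cut point is the first conjugate point. A geodesic of a product is minimal exactly when its components are. This gives the following statement.

**Lemma 2.2.** *A geodesic without conjugate points in a space of the form (2.1) is the only minimal geodesic between its endpoints. In particular, it is constant if its endpoints coincide.*

## 3. From local to global convexity

Fix a convex domain $(U,\varphi)$ over $M$. We first show that geodesics of $U$ can be rotated about their endpoints without leaving $U$.

**Lemma 3.1.** *Let $\gamma$ be a geodesic of $U$ from $p$ to $q$. Let $(g_s)_{s\in[0,1]}$ be a continuous path in $G$, starting at the identity, whose elements fix $\varphi(p)$ and $\varphi(q)$. Then there is a continuous family of geodesics $\gamma_s$ of $U$ from $p$ to $q$ with $\varphi\circ\gamma_s=g_s\circ\varphi\circ\gamma$.*

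**Proof.** Put $v_s=(d\varphi_p)^{-1}dg_s\,d\varphi_p\,\dot\gamma(0)$. Let $S$ be the set of $s$ for which $\exp_p v_s$ is defined in $U$ and equals $q$. It contains $0$, and it is closed by (C2). The domain of $\exp_p$ is open, and $\exp_pv_s$ belongs to the discrete set $\varphi^{-1}(\varphi(q))$ whenever it is defined. Hence $S$ is also open, and $S=[0,1]$. □

If $c$ is a closed geodesic of $U$, the $H$-component of $\varphi\circ c$ is constant. Thus $d\varphi(\dot c(0))=(w,0)$ with $w\in TK$. Let $\mathcal O\subset TK$ be the union of the $G$-orbits of all vectors $w$ obtained in this way. It may be empty.

**Lemma 3.2.** *Every $v\in TU$ with $d\varphi(v)=(w,0)$ and $w\in\mathcal O$ is the initial vector of a closed geodesic of $U$.*

**Proof.** Let $O\subset\mathcal O$ be one orbit, and let $\widetilde O$ be the set of $v\in TU$ with $d\varphi(v)=(w,0)$ for some $w\in O$. The projection $O\to K$ is a fibre bundle whose fibres are isotropy orbits, and these are connected by (S1). Since $\widetilde O$ is its pull-back to $U$, the space $\widetilde O$ is connected.

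The set of $v\in\widetilde O$ that generate closed geodesics is nonempty by the definition of $\mathcal O$, and it is closed by (C2). Let $v$ belong to this set, and let $v'\in\widetilde O$ be close to $v$, with base point $x'$. Then $\exp v'$ is defined and close to $x'$. Every vector of $O$ generates a closed geodesic of $K$, so $\varphi(\exp v')=\varphi(x')$. As $\varphi$ is a local diffeomorphism, $\exp v'=x'$ and the initial and final velocities agree. The set is therefore open, and it equals $\widetilde O$. □

By (S1), the linear span of $\mathcal O$ is the distribution tangent to $K_I$ for some $I\subset\{1,\dots,m\}$. We fix this $I$ and write
$$\varphi=(\varphi_I,\varphi^I):U\to K_I\times M^I.$$

**Lemma 3.3.** *The map $\varphi_I$ sends each connected component $F$ of a fibre of $\varphi^I$ isometrically onto $K_I$.*

**Proof.** We may assume $I\neq\emptyset$. Let $x\in F$, and choose a basis $v_1,\dots,v_d$ of $T_xF$ whose image under $d\varphi$ lies in $\mathcal O$. For $t\in\mathbb R^d$, follow the geodesic with initial vector $v_1$ for time $t_1$, carrying the basis along by parallel transport. Then follow the transported $v_2$ for time $t_2$, and so on. Call the final point $\Psi_x(t)$.

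By (S2), parallel transport along geodesics preserves $\mathcal O$. So, by Lemma 3.2, each leg runs along a closed geodesic of $U$. Hence $\Psi_x:\mathbb R^d\to F$ is defined everywhere and is smooth.

The map $\varphi_I\circ\Psi_x$ is given by the same construction in $K_I$, and its differential at $0$ is invertible. Consequently $\varphi_I|_F$ has a smooth section through $x$ over a ball of some radius $r>0$ about $\varphi_I(x)$. This radius depends only on the chosen basis in $\mathcal O$. Since $G$ preserves $\mathcal O$ and is transitive on $K$, one $r$ serves for all $x$.

Every unit speed geodesic of $F$ can thus be continued for time $r/2$ from each of its points. So $F$ is complete, and the local isometry $\varphi_I|_F$ is a covering of the simply connected manifold $K_I$. □

**Lemma 3.4.** *For every geodesic $\gamma$ of $U$, the geodesic $\varphi^I\circ\gamma$ has no conjugate points.*

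**Proof.** Suppose otherwise. Since $H$ has no conjugate points, the $K_j$-component $\sigma$ of $\varphi\circ\gamma$ has a conjugate pair for some $j\notin I$. Its Jacobi operator then has an eigenvalue at least $\pi^2$. After replacing $\gamma$ by a reparametrized subarc, we may assume that $\pi^2$ is an eigenvalue.

Apply (S2) to $K_j$ at the point $\sigma(1/2)$, and let $X\in\mathfrak p$ be an eigenvector for $\pi^2$. Along $\sigma$, the Killing field $X$ is the Jacobi field
$$\cos\big(\pi(t-\tfrac12)\big)E(t),$$
where $E$ is parallel. It vanishes at both endpoints. Therefore the closure $T$ of $\exp(\mathbb RX)$ in $G_j$ is a torus of positive dimension that fixes $\varphi(\gamma(0))$ and $\varphi(\gamma(1))$.

The involution $\theta$ inverts $\exp(\mathbb RX)$, and hence all of $T$. So the Lie algebra of $T$ lies in $\mathfrak p$. Choose $Y\ne0$ in this algebra with $\exp Y=e$.

Lemma 3.1 with $g_s=\exp(sY)$ gives geodesics $\gamma_s$ of $U$, and $\gamma_1=\gamma_0$ because their initial vectors agree. The loop $c(s)=\gamma_s(1/2)$ satisfies
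$$\varphi(c(s))=\exp(sY)\,\varphi(\gamma(1/2)).$$
By (S2), $c$ is a closed geodesic of $U$ whose image is tangent to $K_j$. Hence $j\in I$, a contradiction. □

We can now prove the main result of this section.

**Theorem 3.1.** *Let $(U,\varphi)$ be a convex domain over a space $M$ of the form (2.1). Then $\varphi$ is injective, and*
$$\varphi(U)=K_I\times W$$
*for some $I$ and some strongly convex open set $W\subset M^I$. Every geodesic in $W$ is minimal and has no conjugate points.*

**Proof.** Suppose $\varphi(p)=\varphi(q)$, and join $p$ to $q$ by a geodesic $\gamma$ of $U$. By Lemmas 3.4 and 2.2, $\varphi^I\circ\gamma$ is constant. So $p$ and $q$ lie in the same component of a fibre of $\varphi^I$, and Lemma 3.3 gives $p=q$.

Lemma 3.3 also shows that $\varphi(U)=K_I\times W$ with $W=\varphi^I(U)$. Every geodesic in $W$ now has the form $\varphi^I\circ\gamma$. It therefore has no conjugate points and is the only minimal geodesic between its endpoints. By (C1), any two points of $W$ are joined by such a geodesic. □

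**Theorem 3.2.** *Let $A$ be a locally convex body in a space $M$ of the form (2.1). Then $A$ is weakly convex, and*
$$A=K_I\times B, \tag{3.1}$$
*where $B\subset M^I$ is a locally convex body with strongly convex interior. Every point of $\operatorname{int}B$ is a weak pole of $B$. The set $A$ has a weak pole if and only if $I=\emptyset$.*

*In particular, if $M$ is compact and irreducible and $A\neq M$, then every interior point of $A$ is a weak pole of $A$.*

**Proof.** Theorem 3.1 gives $\operatorname{int}A=K_I\times W$. Taking closures yields (3.1), with $B=\overline W$ and $\operatorname{int}B=W$. Limits of minimal geodesics are minimal, so $B$ and $A$ are weakly convex.

Let $o\in W$ and $x\in B\setminus\{o\}$, and let $\gamma$ be a geodesic in $B$ from $o$ to $x$. By Lemma 2.1(ii), its extension satisfies $\gamma([-\delta,1))\subset W$ for small $\delta>0$. Every compact subarc of $\gamma|_{[-\delta,1)}$ is minimal, and hence so is $\gamma|_{[-\delta,1]}$. A proper subarc of a minimal geodesic is the only minimal geodesic between its endpoints. Thus $o$ is a weak pole of $B$.

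If $I\ne\emptyset$, then each point of the closed manifold $K_I$ is joined to some point by two minimal geodesics. So $A$ has no weak pole. □

**Corollary 3.1.** *Let $\varphi:N\to M$ be a local isometry, and let $A\subset N$ be a compact locally convex body. Then $d(\varphi(x),\varphi(y))=d_A(x,y)$ for all $x,y\in A$. In particular, $\varphi$ embeds $A$ onto a locally convex body of $M$.*

**Proof.** The inequality $\le$ is clear. If $x,y\in\operatorname{int}A$, Theorem 3.1 shows that some minimal geodesic from $\varphi(x)$ to $\varphi(y)$ lifts to a curve in $\operatorname{int}A$ from $x$ to $y$. This gives equality on $\operatorname{int}A$, and by continuity on $A$. □

Without simple connectedness, or without interior points, the same description holds on the universal cover.

**Corollary 3.2.** *Let $A$ be a closed connected locally convex subset, of any dimension, of a complete locally symmetric space. Then the universal cover of $(A,d_A)$ is isometric to a body (3.1) in some simply connected symmetric space.*

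**Proof.** The proof of Lemma 2.1 applies to the universal cover $\widetilde A$. Its manifold interior $U$ is simply connected and locally symmetric, and it satisfies (C1) and (C2). The developing map $\varphi$ is a local isometry from $U$ to a simply connected symmetric space. By Theorem 3.1, as in the preceding proof, $\varphi$ preserves distances. By completeness it extends to an isometry from $\widetilde A$ onto $\overline{\varphi(U)}$. This closure is weakly convex, and hence is a locally convex body. □

The bodies in Theorem 3.2 need not be small on the scale of the curvature.

**Example 3.1.** Give $SU(2l)$ the metric $-\operatorname{tr}(XY)$. Its sectional curvatures are at most $\kappa=1/2$. For $0<r<\pi/2$, let
$$A=\{e^{iS}: S=S^*,\ \operatorname{tr}S=0,\ \|S\|_{\rm op}\le r\}.$$
Along a geodesic $ue^{itX}$ near $A$ with simple eigenangles $\vartheta_1>\dots>\vartheta_{2l}$, second order perturbation theory gives, in an eigenbasis,
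$$\vartheta_1''=\sum_{j>1}|X_{1j}|^2\cot\frac{\vartheta_1-\vartheta_j}{2}\ge0 .$$
Similarly $\vartheta_{2l}''\le0$. Such geodesics are dense, so $A$ is a locally convex body. It contains a geodesic of length $2r\sqrt{2l}$ through the identity, whereas $\pi/\sqrt\kappa=\sqrt2\,\pi$ does not depend on $l$.

**Remark 3.1.** The hypotheses of Theorem 3.2 cannot simply be dropped.

- *Interior points.* A proper arc of length greater than $\pi$ on a great circle of the unit sphere $S^2$ is locally convex but not weakly convex.
- *Simple connectedness.* The same holds for a thin locally convex neighbourhood of a geodesic arc of length $3\pi/4$ in $\mathbb RP^2=S^2/\{\pm1\}$.
- *Symmetry.* The upper half of a prolate ellipsoid of revolution, however close to a round sphere, is a locally convex body whose interior is not strongly convex. Indeed, two opposite points just above the equator are joined by a curve shorter than both meridian arcs. By reflection, they are joined by at least two minimal geodesics.

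## 4. Locally convex hypersurfaces

For an immersed hypersurface with local unit normal $\nu$, we write $b(X,Y)=\langle\nabla_XY,\nu\rangle$ for its second fundamental form. If $b$ is definite, we choose $\nu$ so that $b>0$. We use two known theorems.

**Proposition 4.1.** *Let $f:\Sigma\to N$ be a closed connected immersed hypersurface in a complete manifold of dimension $n\ge3$.*

- (i) (Gromov–Eschenburg [16, Theorem A].) *If $N$ has nonnegative sectional curvature and $b>0$, then $f$ extends to an immersion of an $n$-disc with boundary $\Sigma$, into which $\nu$ points.*
- (ii) (Alexander [15].) *If $N$ is a Hadamard manifold and $b\ge0$ for a globally defined unit normal, then $f$ is an embedding onto the boundary of a compact convex body.*

**Lemma 4.1.** *Let $A$ be a compact domain with smooth boundary. If $\rho=-d(\cdot,\partial A)$ has nonnegative Hessian on an inner collar of $\partial A$, then $A$ is locally convex. This applies whenever $b>0$ for the inward normal.*

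**Proof.** Take a small strongly convex ball $D$ centred on $\partial A$, such that $D^\circ=D\cap(A\setminus\partial A)$ is connected. The pairs of points of $D^\circ$ whose connecting segment lies in $D^\circ$ form a nonempty open subset of $D^\circ\times D^\circ$. This subset is also closed, because on a limiting segment $\rho$ is convex and is negative at both ends. So $D^\circ$ is strongly convex, and by taking limits so is $D\cap A$. The last assertion holds because $b>0$ persists on nearby parallel hypersurfaces. □

**Theorem 4.1.** *Let $M$ be of the form (2.1), for example a simply connected symmetric space, and let $\dim M\ge3$. Let $f:\Sigma\to M$ be a closed connected immersed hypersurface with definite second fundamental form. Then $f$ is an embedding, and $f(\Sigma)$ bounds a strongly convex body diffeomorphic to a closed ball.*

**Proof.** Say that $f$ *has a filling* if there are a local isometry $\varphi:N\to M$ and a compact connected smooth domain $A\subset N$ such that $\partial A=\Sigma$, $\varphi|_\Sigma=f$, and $\nu$ points into $A$.

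*Step 1: if $f$ has a filling, the conclusion holds, even in dimension two.* A slightly larger parallel domain $A^+\subset N$ still has $b>0$. By Lemma 4.1 and Corollary 3.1, we may regard $A\subset A^+$ as locally convex bodies in $M$. The boundary of $A^+$ is nonempty and contains no nonconstant geodesic, so $I=\emptyset$ for $A^+$.

Any two points of $A$ are joined by a geodesic in $A$. By Theorem 3.1, applied to $\operatorname{int}A^+$, it is the only minimal geodesic between them. So $A$ is strongly convex.

For $o\in\operatorname{int}A$, the map $\exp_o^{-1}$ sends $A$ diffeomorphically onto a star-shaped domain. Radial geodesics meet $\Sigma$ transversally, because a geodesic tangent to $\Sigma$ leaves $A$ on both sides of the point of contact. Hence $A$ is a smooth ball.

If $K$ or $H$ is a point, Proposition 4.1 supplies a filling, and the theorem is proved. Assume from now on that $\dim K\ge2$ and $\dim H\ge1$. We construct a filling slice by slice. Slicing by a height function is used in [17,18], and the space $Q$ below is the Stein factorization familiar from [24].

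*Step 2: the space of slices.* Write $f=(f_K,f_H)$ and $\nu=(\nu_K,\nu_H)$. The map $f_H$ is a submersion outside the set $Z=\{\nu_K=0\}$. Since $f_H(\Sigma)$ is compact and $H$ is not, $Z\neq\emptyset$.

Let $z\in Z$. Choose coordinates $(y,u)\in\mathbb R^{\dim H-1}\times\mathbb R$ centred at $f_H(z)$, orthonormal at that point, with $\partial_u=\nu_H(z)$. Near $z$ the hypersurface is a graph $u=g(x,y)$, where $x$ ranges over a small closed convex ball $D\subset K$ about $f_K(z)$. The normal $\nu$ points into $\{u>g\}$.

The slices $K\times\{\text{point}\}$ are totally geodesic. So the Hessian of $g(\cdot,0)$ at its critical point $f_K(z)$ is the restriction of $b$, and it is positive definite. After shrinking $D$, there is a neighbourhood $P$ of the origin such that, for $(y,u)\in P$:

- $g(\cdot,y)$ has positive definite Hessian on $D$ and exceeds $u$ on $\partial D$;
- its minimum $\mu(y)$ is attained in the interior of $D$ and is smooth in $y$.

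The part of the fibre $f_H^{-1}(y,u)$ lying in the graph is empty if $u<\mu(y)$, and is one point of $Z$ if $u=\mu(y)$. If $u>\mu(y)$, it is a sphere of positive dimension bounding $\{x\in D:g(x,y)\le u\}$. These points and spheres are entire components of fibres.

Let $Q$ be the space of connected components of the fibres of $f_H$. The sets $\{(y,u)\in P:u\ge\mu(y)\}$ are charts of $Q$ around the one-point components. Every other component misses $Z$. By Ehresmann's theorem, it has a neighbourhood on which $f_H$ is a trivial bundle with compact connected fibre. Distinct components have disjoint neighbourhoods of these two kinds.

Thus $Q$ is a compact connected manifold with nonempty boundary, and $f_H$ induces an immersion $\psi:Q\to H$ of codimension zero. Attach a thin open collar to $Q$, and extend $\psi$ to a local diffeomorphism on the resulting manifold $Q^+$.

*Step 3: filling the slices.* For $q\in\operatorname{int}Q$, the map $f_K$ immerses the component $\Sigma_q$ as a closed hypersurface of $K$. Its second fundamental form for the normal $\nu_K/\|\nu_K\|$ is the restriction of $b/\|\nu_K\|$, which is positive definite. We claim that $\Sigma_q$ is embedded and bounds a domain $D_q$ into which $\nu_K$ points.

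If $\dim K\ge3$, this is a case of the theorem already proved.

If $\dim K=2$, then $K$ is a round sphere. The set of $q\in\operatorname{int}Q$ for which the curve $f_K|_{\Sigma_q}$ is simple is open, and it contains all $q$ near $\partial Q$. By Step 1, such a simple curve bounds a strongly convex disc, and so meets each great circle at most twice. On the other hand, suppose a positively curved curve has a double point. A great circle through that point, nearly tangent to one branch and transverse to both, crosses the curve transversally at three parameter values. These crossings persist under perturbation. The set in question is therefore closed as well, and the claim follows because $\operatorname{int}Q$ is connected.

For $q\in\partial Q$, let $D_q$ be the point $f_K(\Sigma_q)$. Put $N=K\times Q^+$, with the metric pulled back by $\varphi=\mathrm{id}\times\psi$, and set
$$A=\{(x,q):q\in Q,\ x\in D_q\}.$$
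Over $\operatorname{int}Q$, the domains $D_q$ vary by smooth isotopies. Over a boundary chart, $A$ is the set $\{x\in D,\ g(x,y)\le u\}$. Hence $A$ is a compact connected smooth domain. Sending $z\in\Sigma_q$ to $(f_K(z),q)$ identifies $\Sigma$ with $\partial A$, and $\nu$ points inward. This is a filling of $f$, and Step 1 applies. □

We turn to the weaker hypothesis of do Carmo and Warner: the sectional curvature of $\Sigma$ is at least that of $M$ on every plane tangent to $\Sigma$. By the Gauss equation, this says that $b$ is semidefinite at each point. It does not say that the sign can be chosen consistently, so we settle that first.

**Lemma 4.2.** *Let $M$ be an irreducible symmetric space of nonconstant curvature. If the second fundamental form of a hypersurface is semidefinite at every point, then it vanishes nowhere.*

**Proof.** Suppose $b=0$ at $x$. Each form $(\nabla_Xb)_x$ is a limit of multiples of semidefinite forms, so it is semidefinite. On a linear space of semidefinite forms the trace is injective, so such a space has dimension at most one. Therefore, at $x$,
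$$\nabla_Xb=\langle X,e\rangle\,\beta$$
for a unit vector $e$ and a form $\beta\ge0$.

Since $M$ is Einstein, the contracted Codazzi equation reads $\operatorname{div}b=d\operatorname{tr}b$. Evaluating on $e$ gives $\beta(e,e)=\operatorname{tr}\beta$. So $\beta$ is a multiple of $\langle\cdot,e\rangle^2$, and $(\nabla b)_x$ is totally symmetric.

The Codazzi equation now gives $\langle R(X,Y)Z,\nu\rangle=0$ for all $X,Y,Z\perp\nu$. Thus $\nu^\perp$ is a Lie triple system, and $M$ contains a totally geodesic hypersurface. An irreducible symmetric space containing such a hypersurface has constant curvature [25,26], a contradiction. □

**Theorem 4.2.** *Let $M$ be an irreducible simply connected symmetric space of dimension $n\ge3$. Let $f:\Sigma\to M$ be a complete connected immersed hypersurface whose second fundamental form is semidefinite at every point. If $M$ is noncompact, assume also that $\Sigma$ is compact. Then $f$ is an embedding onto the boundary of a compact weakly convex body with strongly convex interior.*

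**Proof.** *Step 1: $\Sigma$ is compact.* Only compact $M$ needs attention. For a unit vector $X$, the rank of $R_X$ equals the dimension of the isotropy orbit of $X$, by (S2). This orbit spans the tangent space. If it were a point or a circle, the isotropy representation would have abelian image, and irreducibility would give $n\le2$. So $R_X\ge0$ has rank at least two.

For $X$ tangent to $\Sigma$, the Gauss equation gives
$$\operatorname{Ric}_\Sigma(X,X)\ge\operatorname{tr}R_X-\langle R_X\nu,\nu\rangle>0 .$$
The middle expression has a positive minimum on the compact set of orthonormal pairs $(X,\nu)$ in $TM$. Myers' theorem applies.

If $M$ has constant curvature, the conclusion is now that of [14], applied if necessary to the orientation cover. Otherwise, by Lemma 4.2, the mean curvature vector defines a global unit normal $\nu$ with $b\ge0$. For noncompact $M$ we conclude by Proposition 4.1(ii). It remains to treat compact $M$ and $b\ge0$.

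*Step 2: a strictly convex hypersurface on the inner side.* For small $\varepsilon>0$, the map $\varphi(x,t)=\exp_{f(x)}(t\nu(x))$ is a local diffeomorphism on $\Sigma\times(-\varepsilon,\varepsilon)$. Give this collar the pulled-back metric. The shape operators of the levels of $t$ satisfy
$$S'=S^2+R_{\partial_t}\ge0,\qquad S(0)\ge0 .$$
So $\rho=-t$ has nonnegative Hessian where $t\ge0$. In higher rank this Hessian may remain degenerate along the levels. We remove the degeneracy by averaging over isometries.

Fix $\tau\in(0,\varepsilon/2)$ and put $C=\Sigma\times[\tau/2,3\tau/2]$. Each $\xi\in\mathfrak g$ lifts to a Killing field on the collar. For $\|\xi\|\le\delta$, with $\delta$ small, its time-one flow $g_\xi$ is defined near $C$ and takes values in $\Sigma\times(0,\varepsilon)$. Set
$$F=\int_{\|\xi\|\le\delta}e^{\rho\circ g_\xi}\,d\xi .$$
For a tangent vector $X$ at $x\in C$,
$$\operatorname{Hess}F(X,X)\ge\int_{\|\xi\|\le\delta}e^{\rho(g_\xi x)}\big(d(\rho\circ g_\xi)X\big)^2\,d\xi .$$

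If the right side is zero, then by continuity the integrand vanishes for every $\|\xi\|\le\delta$. Take $\xi$ in the isotropy algebra of $\varphi(x)$. We get $\langle\nabla\rho(x),\ell X\rangle=0$ for all $\ell$ near the identity of the isotropy group, and by analyticity for all $\ell$ in that group. Since $\nabla\rho\neq0$, irreducibility forces $X=0$. Thus $\operatorname{Hess}F>0$ on $C$.

For small $\eta>0$, the level set $\Sigma'=\{\rho+\eta F=-\tau\}\subset C$ is a graph $t=h(x)$ over $\Sigma$. Its second fundamental form is positive definite for the normal pointing towards increasing $t$.

*Step 3: gluing.* By Theorem 4.1, $\varphi$ embeds $\Sigma'$ onto the boundary of a body $A'\subset M$, and $d\varphi(\partial_t)$ points into $A'$. Glue $A'$ to $\{-\varepsilon<t\le h(x)\}$ along $\Sigma'$. The result is a manifold $N$ with a local isometry to $M$.

The set $A=N\setminus\{t<0\}$ is a compact connected domain with boundary $\Sigma$, and it is locally convex by Lemma 4.1. Corollary 3.1 embeds it in $M$. Its image is not all of $M$, because $A$ has boundary. Theorem 3.2 completes the proof. □

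**Remark 4.1.** A closed positively curved plane curve $c$ with an inner loop shows that dimension two must be excluded from Theorem 4.1. The hypersurface $S^2\times c\subset S^2\times\mathbb R^2$ shows that irreducibility cannot be omitted from Theorem 4.2.

## 5. Existence of solutions and convexity of the solution set

Let $V$ be a vector field on a closed locally convex set $A$. Following [3], the variational inequality problem is to find $\bar x\in A$ such that
$$\langle V(\bar x),\dot\gamma(0)\rangle\ge0\quad\text{for every geodesic }\gamma\text{ in }A\text{ with }\gamma(0)=\bar x. \tag{5.1}$$
This condition depends on $A$ only near $\bar x$. The field $V$ is *monotone* if $\langle V(\gamma(t)),\dot\gamma(t)\rangle$ is nondecreasing along every geodesic $\gamma$ in $A$.

Theorem 3.2 reduces solvability on a compact body to the standard Lefschetz argument. We write $\chi$ for the Euler characteristic, so that $\chi(K_\emptyset)=1$.

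**Theorem 5.1.** *Let $A=K_I\times B$ be a compact locally convex body in a space of the form (2.1), decomposed as in (3.1). The following are equivalent.*

- (i) *Problem (5.1) has a solution for every continuous $V$.*
- (ii) *Problem (5.1) has a solution for every smooth monotone $V$.*
- (iii) $\chi(K_I)\neq0$.

**Proof.** Clearly (i) implies (ii).

Suppose $\chi(K_I)=0$. By the Hopf–Samelson theorem [27], the isotropy groups of $K_I$ have smaller rank than $\prod_{i\in I}G_i$. A generator $\xi$ of a dense one-parameter subgroup of a maximal torus is then a Killing field on $K_I$ without zeros. The field $V=(\xi,0)$ is monotone, because $\langle V,\dot\gamma\rangle$ is constant along geodesics. The geodesic with initial vector $-V(x)$ stays in $A$, so no point $x$ satisfies (5.1). Thus (ii) implies (iii).

Assume (iii). By [28], the metric projection $P_A$ is single-valued and continuous near $A$. In particular, $A$ is a compact neighbourhood retract. For small $r>0$, consider the map used in [3],
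$$x\longmapsto P_A\big(\exp_x(-rV(x))\big).$$
It is a continuous self-map of $A$, and letting $r$ decrease to $0$ shows that it is homotopic to the identity. Since $B$ contracts to a weak pole along minimal geodesics, its Lefschetz number is $\chi(A)=\chi(K_I)\ne0$. It therefore has a fixed point. For small $r$, this point solves (5.1) by [3, Corollary 3.2]. □

The next consequence covers $SO(n)$ for $n=3$ and $n\ge5$. It also covers all real Grassmannians of dimension at least two, except that of planes in $\mathbb R^4$.

**Corollary 5.1.** *Let $X$ be a Riemannian manifold whose universal cover is a compact irreducible symmetric space, and let $A\neq X$ be a locally convex body in $X$. Then $A$ has the fixed point property, and (5.1) has a solution for every continuous $V$.*

**Proof.** A component $\widetilde A$ of the preimage of $A$ is a proper locally convex body in the universal cover. By Theorem 3.2 it has an interior weak pole. By [3, Theorem 4.1] it therefore has the fixed point property. A deck transformation preserving $\widetilde A$ thus has a fixed point and is the identity. Hence $\widetilde A\to A$ is a locally isometric homeomorphism. Lift $V$ and apply Theorem 5.1. □

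For unbounded bodies, neither a weak pole nor a convex exhaustion of the manifold has to be assumed; compare [3, Theorem 4.4]. Below, $\exp_y^{-1}o$ denotes the initial vector of the unique minimal geodesic from $y$ to $o$.

**Theorem 5.2.** *Let $A=K_I\times B$ be a locally convex body as in (3.1), with $\chi(K_I)\neq0$, and let $o\in\operatorname{int}B$. Let $V$ be continuous, and suppose that*
$$\big\langle V(k,y),(0,\exp_y^{-1}o)\big\rangle<0$$
*for all $(k,y)\in A$ outside a compact set $C$. Then (5.1) has a solution.*

**Proof.** Choose a closed ball $D\subset H$, centred at the $H$-component of $o$, with $C\subset K\times\operatorname{int}D$. Then $A\cap(K\times D)=K_I\times B'$, where $B'$ is a compact locally convex body with weak pole $o$. Theorem 5.1 gives a solution $\bar x=(k,y)$ on this set. Testing with the geodesic from $(k,y)$ to $(k,o)$ shows that $\bar x\in C$. So the truncated set agrees with $A$ near $\bar x$, and $\bar x$ solves (5.1). □

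Finally, the absence of conjugate points gives convexity of the solution set with no bound on the distance between solutions; compare [4]. The hypothesis on $A$ below holds, for example, for every body obtained in Theorem 4.1.

**Theorem 5.3.** *Let $A\subset M$ be closed, connected and locally convex, and contained in the interior of a body (3.1) with $I=\emptyset$. If $V$ is continuous and monotone on $A$, then the solution set of (5.1) is empty or strongly convex.*

**Proof.** By Lemma 2.1(i) and Theorem 3.1, $A$ is strongly convex and its geodesics have no conjugate points. Let $x\ne y$ be solutions, let $\gamma$ be the geodesic joining them in $A$, and let $p=\gamma(t)$ with $0<t<1$. The function
$$E=\frac{d^2(\cdot,x)}{2t}+\frac{d^2(\cdot,y)}{2(1-t)}$$
has a critical point at $p$. Its Hessian there is the index form of $\gamma$ on broken Jacobi fields vanishing at the endpoints, so it is positive definite. Hence, on a small closed convex ball $D$ of radius $\delta$ about $p$,
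$$\Big\langle\exp_z^{-1}p,\ \frac{\exp_z^{-1}x}{t}+\frac{\exp_z^{-1}y}{1-t}\Big\rangle>0\qquad\text{for }z\neq p. \tag{5.2}$$

Choose $\lambda>\delta^{-1}\max_{A\cap D}\|V\|$. By [3, Theorem 4.2], the variational inequality for the field $z\mapsto V(z)-\lambda\exp_z^{-1}p$ has a solution $z$ on the compact strongly convex set $A\cap D$. Testing towards $p$ gives $\lambda\,d(z,p)\le\|V(z)\|$. So $z$ lies in the interior of $D$, and we may also test towards $x$ and $y$. For $w\in\{x,y\}$ we obtain
$$\lambda\langle\exp_z^{-1}p,\exp_z^{-1}w\rangle\le\langle V(z),\exp_z^{-1}w\rangle\le-\langle V(w),\exp_w^{-1}z\rangle\le0 .$$
The second inequality is monotonicity, and the third holds because $w$ is a solution.

By (5.2), $z=p$. The added term vanishes at $p$, so $p$ solves (5.1). □
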